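# Higher-Order Karush–Kuhn–Tucker Conditions from Straight Rays: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the necessary optimality conditions of Brezhneva and Tret'yakov for degenerate inequality-constrained problems under their directional constraint qualification. The proof tests optimality along straight rays and uses one finite-dimensional separation. It works in Banach spaces, for constraints of arbitrary orders, and with less smoothness. We then show by a polynomial example that the sufficient conditions stated in the same theorem are false. We prove that, in finite dimensions and with one more derivative, they become valid when positivity is required for every multiplier.

**Keywords** Degenerate constraints · $p$-regularity · Theorems of the alternative

**Mathematics Subject Classification** 49K27 · 90C30 · 90C46

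## 1 Introduction

This paper concerns optimality conditions at points where the gradients of some active constraints vanish, so that the Karush–Kuhn–Tucker (KKT) conditions may fail. Brezhneva and Tret'yakov [1, Theorem 4.4] proposed necessary and sufficient conditions for this case, with each vanishing gradient replaced by a second derivative taken along a direction $h$. Their work belongs to $p$-regularity theory [2–4]. Related conditions appear in [5–7].

Our first aim is a simpler proof of the necessary conditions at full strength. The proofs in [1] construct feasible arcs such as $\bar x+th+t^{3/2}d+t^{7/4}\xi$ and compare fractional powers of $t$ with Taylor remainders. We use one observation instead: at a minimizer, the leading Taylor forms of the objective and the constraints cannot all be negative at the same vector. This gives the necessary part of Theorem 4.4 of [1], as well as Theorems 3.1, 3.2, 4.1 and 6.1 of [1], in a few lines each.

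Our second aim is to settle the sufficient part of [1, Theorem 4.4]. We do not prove it as stated, because it is false. It asks for a positivity condition at one multiplier. The same observation proves it when the condition holds at every multiplier and the derivatives occurring in the condition exist.

Section 2 contains the setting and the observation. Section 3 treats the absolutely degenerate case of even order. Section 4 contains the main theorem, its consequence for classical multipliers, and the corrected sufficient conditions. Counterexamples are in Sect. 5, earlier work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Statement of the Problem

Let $X$ be a real Banach space, and let $\bar x$ be feasible for the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

As in [1], we discard the inactive constraints, so $g_i(\bar x)=0$ for all $i$. Put $g_0:=f-f(\bar x)$ and $p_0:=1$. Our standing assumption is that integers $p_1,\dots,p_m\ge1$ are given such that, for $i=0,\dots,m$, the function $g_i$ is $p_i$ times Fréchet differentiable at $\bar x$ and its derivatives of order less than $p_i$ vanish there. The setting of [1, Sect. 4] is the special case

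$$p_1=\dots=p_r=1,\qquad p_{r+1}=\dots=p_m=2. \tag{2}$$

**Notation:** The leading forms and their derivatives are

$$P_i(v):=\frac1{p_i}\,g_i^{(p_i)}(\bar x)[v]^{p_i},\qquad P_i'(h)=g_i^{(p_i)}(\bar x)[h]^{p_i-1}\in X^*.$$

In particular, $P_0(v)=\langle f'(\bar x),v\rangle$ and $P_0'(h)=f'(\bar x)$. Let

$$H:=\{h: P_i(h)\le0,\ i=1,\dots,m\},\qquad I(h):=\{i\ge1:P_i(h)=0\},\qquad I_0(h):=\{0\}\cup I(h).$$

For $h\in H$, let $\Lambda(h)$ be the set of multipliers $\lambda=(\lambda_i)_{i\in I(h)}\ge0$ with

$$f'(\bar x)+\sum_{i\in I(h)}\lambda_i\,g_i^{(p_i)}(\bar x)[h]^{p_i-1}=0. \tag{3}$$

If $I(h)=\emptyset$, then $\Lambda(h)\neq\emptyset$ means $f'(\bar x)=0$. Evaluating (3) at $h$ shows that

$$\Lambda(h)\ne\emptyset\quad\Longrightarrow\quad\langle f'(\bar x),h\rangle=0. \tag{4}$$

**Definition 2.1** The constraints are *regular along* $h\in H$ if some $\xi\in X$ satisfies $\langle P_i'(h),\xi\rangle<0$ for all $i\in I(h)$.

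In case (2), $H$ is the cone $H_2(\bar x)$ of [1], Definition 2.1 is [1, Definition 4.1], and $\lambda\in\Lambda(h)$ is condition (28) of [1].

All our proofs refer to the system

$$P_i(v)<0,\qquad i=0,1,\dots,m. \tag{5}$$

**Lemma 2.1** *If $\bar x$ is a local minimizer of (1), then (5) has no solution.*

*Proof* Taylor's formula gives $(p_i-1)!\,g_i(\bar x+tv)=t^{p_i}(P_i(v)+o(1))$. If $v$ solved (5), then $\bar x+tv$ would be feasible with $f(\bar x+tv)<f(\bar x)$ for all small $t>0$. □

## 3 The Absolutely Degenerate Case of Even Order

**Theorem 3.1** *Let $\bar x$ be a local minimizer of (1), let $p_1,\dots,p_m$ be even, and let the constraints be regular along some $h\in H$. Then $f'(\bar x)=0$.*

*Proof* The set $U:=\{v:P_i(v)<0,\ i=1,\dots,m\}$ is open and contains $h+\varepsilon\xi$ for small $\varepsilon>0$. By Lemma 2.1, the linear functional $f'(\bar x)$ is nonnegative on $U$. Since $U=-U$, it vanishes on $U$, and hence on $X$. □

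The case $p_i=p$, $I(h)=\{1,\dots,m\}$ is [1, Theorem 3.1]. Theorem 3.2 of [1] also follows, because linearly independent functionals $P_i'(h)$ all take the value $-1$ at some $\xi$.

## 4 Optimality Conditions for Constraints of Mixed Orders

### 4.1 When Generalized Multipliers Are Needed

The following is the main theorem. In case (2) with $X=\mathbb R^n$, it is the necessary part of [1, Theorem 4.4]. For general orders, it contains [1, Theorem 6.1].

**Theorem 4.1** (Necessary conditions) *Let $\bar x$ be a local minimizer of (1), and let the constraints be regular along $h\in H$. Then either $\langle f'(\bar x),h\rangle>0$ or $\Lambda(h)\ne\emptyset$.*

We use the classical alternative of Gordan and Carver [8, 9] in the following form. Theorem 4.1 needs only the case $q=0$.

**Lemma 4.1** *Let the constraints be regular along $h\in H$, and let $q_i\in\mathbb R$, $i\in I_0(h)$. If no $d\in X$ satisfies*

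$$\langle P_i'(h),d\rangle<q_i,\qquad i\in I_0(h), \tag{6}$$

*then there is $\lambda\in\Lambda(h)$ with $q_0+\sum_{i\in I(h)}\lambda_iq_i\le0$.*

*Proof* In $\mathbb R^{I_0(h)}$, the subspace $\{(\langle P_i'(h),d\rangle)_i:d\in X\}$ misses the open convex set $\{y: y_i<q_i\text{ for all }i\}$. By separation, some $\mu\ne0$ vanishes on the subspace and is nonpositive on the convex set. Hence $\sum\mu_iP_i'(h)=0$, $\mu\ge0$ and $\sum\mu_iq_i\le0$. If $\mu_0=0$, evaluating the first relation at $\xi$ gives $0<0$. So $\mu_0>0$, and we take $\lambda_i=\mu_i/\mu_0$. □

*Proof (Theorem 4.1)* Suppose that $\langle f'(\bar x),h\rangle\le0$. Then $P_i(h)\le0$ for $i\in I_0(h)$, and $P_i(h)<0$ for all other $i$. If some $d$ satisfied (6) with $q=0$, then $h+\varepsilon d$ would solve (5) for small $\varepsilon>0$, contrary to Lemma 2.1. Thus $\Lambda(h)\neq\emptyset$ by Lemma 4.1. □

### 4.2 When Classical Multipliers Exist

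The next statement is [1, Theorem 4.1]. Regularity along $h$ and along $-h$ are Parts A and B of Assumption 1 there, and (7) is Assumption 2.

**Theorem 4.2** *In case (2), let $\bar x$ be a local minimizer of (1), and let $P_i(h)=0$ for $i=1,\dots,m$. Suppose that the constraints are regular along $h$ and along $-h$, and that*

$$\operatorname{span}\{g_i'(\bar x):1\le i\le r\}\cap\operatorname{cone}\{g_i''(\bar x)h:i>r\}=\{0\}. \tag{7}$$

*Then $f'(\bar x)+\sum_{i=1}^r\lambda_ig_i'(\bar x)=0$ for some $\lambda_1,\dots,\lambda_r\ge0$.*

*Proof* The functional $f'(\bar x)$ is nonpositive at $h$ or at $-h$, so Theorem 4.1 and (4) give $\langle f'(\bar x),h\rangle=0$. Theorem 4.1 now provides both $\lambda\in\Lambda(h)$ and $\nu\in\Lambda(-h)$. Subtracting the two equations (3), we obtain

$$\sum_{i=r+1}^m(\lambda_i+\nu_i)\,g_i''(\bar x)h=\sum_{i=1}^r(\nu_i-\lambda_i)\,g_i'(\bar x).$$

By (7), the left side is zero. Evaluating it at the vector $\xi$ associated with $h$ gives $\lambda_i=0$ for $i>r$. □

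Example 5.2 shows that (7) cannot be omitted, contrary to [1, Theorem 4.2].

### 4.3 Corrected Sufficient Conditions

When each $g_i$ has one more derivative at $\bar x$, define

$$q_i(h):=\frac{g_i^{(p_i+1)}(\bar x)[h]^{p_i+1}}{p_i(p_i+1)},\qquad Q(h,\lambda):=q_0(h)+\sum_{i\in I(h)}\lambda_iq_i(h).$$

In case (2),

$$2Q(h,\lambda)=f''(\bar x)[h]^2+\sum_{i\in I(h),\,i\le r}\lambda_ig_i''(\bar x)[h]^2+\sum_{i\in I(h),\,i>r}\frac{\lambda_i}3\,g_i'''(\bar x)[h]^3.$$

This is the second derivative of the 2-factor-Lagrange function in condition (29) of [1]. The additional derivatives are not listed among the hypotheses of [1, Theorem 4.4], but its proof uses them. In our notation, the sufficient part of that theorem is the following assertion.

> **(S)** Let $X=\mathbb R^n$ and let (2) hold. Suppose that, for each nonzero $h\in H$, the constraints are regular along $h$, and either $\langle f'(\bar x),h\rangle>0$ or $Q(h,\lambda)>0$ for *some* $\lambda\in\Lambda(h)$. Then $\bar x$ is a strict local minimizer.

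The restriction $h\neq0$ is implicit in [1]. There $r<m$, so regularity along $h=0$ never holds.

Example 5.1 refutes (S). Alternative (b) below repairs it by changing "some" to "every". Alternative (c) describes a situation in which one multiplier is enough.

**Theorem 4.3** (Sufficient conditions) *Let $X=\mathbb R^n$, and let $g_i$ be $p_i+1$ times differentiable at $\bar x$ for $i=0,\dots,m$. Suppose that each nonzero $h\in H$ satisfies one of the following:*

(a) *$\langle f'(\bar x),h\rangle>0$;*

(b) *the constraints are regular along $h$, $\Lambda(h)\ne\emptyset$, and $Q(h,\lambda)>0$ for every $\lambda\in\Lambda(h)$;*

(c) *for some $\lambda\in\Lambda(h)$, we have $Q(h,\lambda)>0$ and $P_0+\sum_{i\in I(h)}\lambda_iP_i\ge0$ near $h$.*

*Then $\bar x$ is a strict local minimizer of (1).*

*Proof* By the hypothesis and (4), $P_0\ge0$ on $H$, so (5) has no solution. If the conclusion fails, there are $t_k\downarrow0$ and unit vectors $v_k\to h$ with $g_i(\bar x+t_kv_k)\le0$ for $i=0,\dots,m$. By Taylor's formula,

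$$P_i(v_k)+t_kq_i(h)\le o(t_k),\qquad i=0,\dots,m. \tag{8}$$

In the limit, $h\in H$ and $P_0(h)\le0$, so (a) fails at $h$.

If (c) holds, adding the inequalities (8) with weights $1$ and $\lambda_i$ gives $t_kQ(h,\lambda)\le o(t_k)$, which is impossible.

If (b) holds, Lemma 4.1 shows that (6) with $q_i=q_i(h)$ has a solution $d$. Since $P_i'$ is continuous, for $i\in I_0(h)$ and large $k$ we have

$$P_i(v_k+t_kd)=P_i(v_k)+t_k\langle P_i'(h),d\rangle+o(t_k)\le t_k\big(\langle P_i'(h),d\rangle-q_i(h)\big)+o(t_k)<0.$$

For all other $i$, $P_i(v_k+t_kd)\to P_i(h)<0$. Thus $v_k+t_kd$ solves (5) for large $k$, a contradiction. □

**Remark 4.1** Under the smoothness of Theorem 4.3, assertion (S) is therefore true when the multipliers are unique. It is also true when the chosen multipliers make $B:=\sum_{i\in I(h),\,i>r}\lambda_ig_i''(\bar x)$ positive semidefinite. Indeed, by (3) and (4), the function in (c) equals $\frac12B[w]^2$ at $h+w$.

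## 5 Examples

**Example 5.1** (Assertion (S) is false) In $\mathbb R^3$, take $\bar x=0$, $r=1$, and

$$f=-x_2,\qquad g_1=-x_1,\qquad g_2=x_1x_2+x_2^2+x_3^2-3x_1^3,\qquad g_3=x_1x_2-3x_3^2+x_1^3.$$

The cone $H$ is given by

$$h_1\ge0,\qquad h_1h_2+h_2^2+h_3^2\le0,\qquad h_1h_2-3h_3^2\le0.$$

By the first two inequalities, a nonzero $h\in H$ has $h_1>0$ and $h_2\le0$.

*Case 1:* $h_2<0$. Then $\langle f'(0),h\rangle>0$ and $I(h)\subseteq\{2\}$. Regularity holds with $\xi=(1,0,0)$, because $\langle P_2'(h),\xi\rangle=h_2$.

*Case 2:* $h_2=0$. Then $h=(a,0,0)$ with $a>0$, $I(h)=\{2,3\}$, and $P_2'(h)=P_3'(h)=(0,a,0)$. Regularity holds with $\xi=(0,-1,0)$. Moreover,

$$\Lambda(h)=\{(\lambda_2,\lambda_3)\ge0:\lambda_2+\lambda_3=1/a\},\qquad Q(h,\lambda)=a^3(\lambda_3-3\lambda_2).$$

The multiplier $(0,1/a)$ gives $2Q(h,\lambda)=2\|h\|^2$.

All hypotheses of the sufficient part of [1, Theorem 4.4] thus hold, with the uniform constant $\beta=2$ in its condition (29). However, at $x(t)=(t,t^2,t^{3/2})$ with $0<t<1$,

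$$g_1=-t<0,\qquad g_2=t^4-t^3<0,\qquad g_3=-t^3<0,\qquad f=-t^2<0.$$

So $0$ is not a local minimizer.

The proof in [1] writes $x_k=\bar x+t_kh+w$ with $w=o(t_k)$ and absorbs the term $B[w]^2/(2t_k)$ into $o(t_k^2)$. Along the curve above, this term equals $-3t_k^2+o(t_k^2)$.

**Example 5.2** (Condition (7) cannot be omitted) In $\mathbb R^5$, take $\bar x=0$, $r=3$, and

$$f=-x_4,\qquad g_i=x_i\ \ (i=1,2,3),\qquad g_4=x_5(x_4-x_3)+x_4^2,\qquad g_5=x_5(x_1+x_2-x_4).$$

At a feasible point with $x_4>0$, the inequality $g_4\le0$ would force $x_5<0$, and then $g_5>0$. Hence $0$ is a global minimizer. The KKT conditions fail, since $f'(0)=-e_4\notin\operatorname{span}\{e_1,e_2,e_3\}$.

For $h=e_5$, all $P_i(h)$ vanish, and the vectors $P_1'(h),\dots,P_5'(h)$ are

$$e_1,\quad e_2,\quad e_3,\quad e_4-e_3,\quad e_1+e_2-e_4.$$

Regularity holds along $h$ with $\xi=(-2,-2,-1,-2,0)$ and along $-h$ with $\xi=(-1,-1,-4,-3,0)$. Up to scaling, the only linear relation among the five vectors says that the sum of the first two equals the sum of the last three. So none is a nonnegative combination of the others, and each is an extreme direction of the pointed cone they generate. The example therefore satisfies the hypotheses of [1, Theorem 4.2], including the extreme-direction assumption made before that theorem, but violates its conclusion.

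## 6 Comparison with Earlier Work

The closest earlier proof of Theorem 4.1 is the one in [1]. It separates the cases $I(h)=\emptyset$ and $I(h)\neq\emptyset$. In each case, it uses one feasible path to determine the sign of $\langle f'(\bar x),h\rangle$ and another to control the remaining directions. Three of these four paths involve fractional powers, and the multipliers then come from the Farkas lemma.

Our proof has no case distinction, no curved arcs, and no preliminary step on the sign. The reason is the order of the limits. We first let $t\to0$ along a fixed ray, which removes all remainders of $f$ and $g_i$, and only then perturb the direction. Because all inequalities are strict, we separate an open set and do not need the closedness of finitely generated cones that underlies the Farkas lemma. Likewise, the proof of [1, Theorem 3.1] uses three lemmas and two sets of multipliers, whereas Sect. 3 uses no multipliers.

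The necessary conditions are due to Brezhneva and Tret'yakov [1]; see also their earlier work [4]. Other conditions based on 2-regularity were obtained by Izmailov [5], by Izmailov and Solodov [6], and, for general convex inclusions, by Arutyunov, Avakov and Izmailov [7]. We do not claim to recover those results, and we do not consider Theorems 4.3 and 5.1 of [1].

Our tools are classical. Passing to leading forms by the substitution $x=\bar x+tv$ is the blowing-up device used for equations in [10]; see also [2, 3]. After Lemma 2.1, the proof of Theorem 4.1 is the textbook derivation of the Fritz John conditions from Gordan's theorem [11], followed by the Mangasarian–Fromovitz argument [12]. We apply it to the forms $P_i$ at the point $h$.

The need to consider every multiplier is familiar from sensitivity analysis. There, the lower bound of Gauvin and Tolle [13] and Gauvin and Dubeau [14] for the rate of change of the optimal value involves the least favorable multiplier. Theorem 4.3(b) carries this idea over to (8), with $t_k$ as the parameter. Example 5.1 adapts the standard example of two tangent parabolas from that theory.

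## 7 Conclusions

Under directional regularity, the generalized KKT conditions for problem (1) are the ordinary KKT conditions for its leading forms at $h$, and straight rays suffice to prove them. The corresponding sufficient conditions fail if positivity is imposed at only one multiplier. In finite dimensions and with one more derivative, they hold if positivity is imposed at all multipliers.
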